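# A Midpoint Potential Proof for the ε-Optimal Bush Algorithm in Traffic Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main result behind the ε-optimal bush algorithm (ε-BA) of Zheng and Peeta (2014). For nonnegative arc costs on a network with $n$ nodes, the result says that a scaling phase with parameter $\lambda$ can end only with a flow that is ε-optimal in its bush, where $\varepsilon\le n\lambda$. It also says that the bush stays acyclic when inactive arcs are deleted and arcs of reduced cost below $-2(n-1)\varepsilon$ are inserted. Both statements follow from one explicit node potential, the average of a shortest and a longest path label that the algorithm already computes. The proof uses no residual cycles and no duality theorem, and it preserves the original constants. As a supplement, every limit point of the algorithm is shown to be a user equilibrium, provided the costs are also continuous and nondecreasing and every scaling phase ends.

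**Key words:** traffic assignment, cost scaling, ε-optimality, node potential, bush

## 1. Introduction

The user equilibrium (UE) traffic assignment problem asks for a routing of travel demand in which no traveler has a cheaper route. It has been treated as a convex program since Beckmann et al. (1956). Bush-based algorithms (Bar-Gera, 2002; Dial, 2006; Nie, 2010) solve it by confining the flow of each origin to an acyclic subnetwork, called a bush. They alternate between shifting flow inside the bushes and changing the bushes. Since the first task is only ever completed approximately, one needs to know how much accuracy makes the second task both safe and effective.

Zheng and Peeta (2014) answered this question with ε-BA, which draws on ε-optimality and cost scaling for min-cost flows (Tardos, 1985; Goldberg and Tarjan, 1989, 1990). Their main result is stated in their Lemmas 2–5, and its proof works with cycles. It counts the nodes at which a cycle changes direction and uses the count to bound the mean cost of every residual cycle. It then obtains a dual vector from a shortest path problem in the residual network, following Goldberg and Tarjan. A further argument by contradiction excludes a directed cycle closed by one new arc. I know of no other proof of the result.

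In this paper the dual vector is written down directly, as the midpoint of the algorithm's two labels. This has three consequences for nonnegative arc costs: (i) ε-optimality takes two lines of inequalities, and the bound on cycle means becomes a corollary; (ii) the same potential proves acyclicity when all the new arcs are inserted together; and (iii) at the end of a phase, with longest paths computed after inactive arcs are pruned, every arc selected by the rule of Zheng and Peeta also passes the older test of Bar-Gera (2002).

Two small steps are borrowed and are reproduced in full. The estimate $\varepsilon\le n\lambda$ is proved as by Zheng and Peeta. The use of longest path labels to exclude cycles is due to Bar-Gera (2002); see also Nie (2010) and Boyles et al. (2025, Section 6.4.3).

Section 2 fixes the notation, and Section 3 describes the algorithm. Section 4 contains the complete proof of the main result. Section 5 treats the limit $\lambda\downarrow0$, which the original paper argues only briefly. Section 6 concludes.

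## 2. Preliminaries

### 2.1 Notation

Let $G=(N,A)$ be a strongly connected directed network with $n=|N|\ge2$. The cost $c_{ij}\ge0$ of arc $(i,j)$ is a function of the total flow $X_{ij}$ on that arc. Until Section 5 only its current value matters. Paths are directed and repeat no node. A path $P$ has cost $c(P)$ and $|P|\le n-1$ arcs.

For a potential $\gamma=(\gamma_i)_{i\in N}$, the reduced cost of an arc is $c^\gamma_{ij}=c_{ij}+\gamma_i-\gamma_j$. If $P$ runs from $r$ to $k$ and $\gamma_r=0$, then

$$c(P)=\gamma_k+\sum_{(i,j)\in P}c^\gamma_{ij}. \tag{1}$$

### 2.2 Origin-based flows

Fix an origin $r$ with demands $b_{rk}\ge0$. A feasible flow $x\ge0$ of this origin has net inflow $b_{rk}$ at every node $k\ne r$. An arc is *active* if $x_{ij}>0$. The total flow $X$ is the sum of the flows of all origins. These flows form a UE if, for each origin, every path of active arcs starting there is a shortest path in $G$.

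**Definition 1.** (bush). A bush $\mathcal B$ for $x$ is an acyclic subgraph of $G$ that contains all active arcs and has a path from $r$ to every node of $N$. Its flow-spanned part $\mathcal B_f$ consists of $r$, the active arcs, and their end nodes.

By flow conservation, every node of $\mathcal B_f$ other than $r$ has an active entering arc. Following such arcs backward shows that every node of $\mathcal B_f$ is reached from $r$ within $\mathcal B_f$.

**Definition 2.** (ε-optimality). The flow $x$ is ε-optimal in $\mathcal B$ if some potential $\gamma$ satisfies

$$c^\gamma_{ij}\ge-\varepsilon\quad\text{on every arc of }\mathcal B,\qquad\qquad c^\gamma_{ij}\le\varepsilon\quad\text{on every active arc}.$$

These inequalities imply the two conditions in Eq. (6) of Zheng and Peeta (2014).

## 3. Bush updates and the ε-optimal bush algorithm

### 3.1 Bush updates

A bush $\mathcal B$ is updated by first pruning inactive arcs, which leaves a bush $\mathcal K\subseteq\mathcal B$, and then inserting arcs. Let $d_k$ be the cost of a shortest path from $r$ to $k$ in $\mathcal B$. Let $D_k$ be the cost of a longest path from $r$ to $k$ in $\mathcal K$. The insertion rules of Dial (2006), Bar-Gera (2002) and Nie (2010) are based, respectively, on the sets

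$$A_1=\{(i,j)\in A: c^d_{ij}<0\},\qquad A_2=\{(i,j)\in A: c^D_{ij}<0\},\qquad A_3=A_1\cap A_2 .$$

### 3.2 The ε-optimal bush algorithm (Zheng and Peeta, 2014)

Given $\lambda>0$, the algorithm computes two labels:

$$u_k=\min\{c(Q)+\lambda|Q| : Q\text{ is a path from }r\text{ to }k\text{ in }\mathcal B\},\qquad k\in N,$$

$$w_k=\max\{c(P)-\lambda|P| : P\text{ is a path from }r\text{ to }k\text{ in }\mathcal B_f\},\qquad k\in\mathcal B_f .$$

The original paper uses $\pi=-w$. Let $\mathcal T_1$ be a shortest path tree for $u$. In an acyclic graph a path followed by an arc is again a path, so

$$u_j\le u_i+c_{ij}+\lambda\quad\text{on }\mathcal B,\text{ with equality on }\mathcal T_1, \tag{2}$$

$$w_j\ge w_i+c_{ij}-\lambda\quad\text{on }\mathcal B_f . \tag{3}$$

A node $k\in\mathcal B_f$ is *eligible* if $w_k>u_k$. For the two optimal paths this says $c(Q)-c(P)<-\lambda(|P|+|Q|)$, which is Lemma 1 of the original paper. The algorithm then moves flow from $P$ to $Q$. Once no node is eligible, put

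$$\delta=\max_{k\in\mathcal B_f}(u_k-w_k),\qquad \varepsilon=\lambda+\frac\delta2,\qquad \theta=2(n-1)\varepsilon,\qquad A_4=\{(i,j)\in A:c^d_{ij}<-\theta\}.$$

Zheng and Peeta delete the inactive arcs before inserting $A_4$. To keep all nodes reachable, we let $\mathcal K$ be any bush with $\mathcal B_f\subseteq\mathcal K\subseteq\mathcal B_f\cup\mathcal T_1$. Acyclicity of $\mathcal K\cup A_4$ then implies their statement, which concerns the subgraph $\mathcal B_f\cup A_4$.

**ε-BA** (with the stopping test omitted):

- Step 0: Choose $\lambda>0$, and choose a feasible flow and a bush for each origin.
- Step 1: Shift flow within the bushes until no origin has an eligible node. This is one *scaling phase*.
- Step 2: At each origin, replace $\mathcal B$ by $\mathcal K\cup A_3\cup A_4$.
- Step 3: Halve $\lambda$ and return to Step 1.

## 4. ε-optimality and acyclicity from one potential

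Parts (a), (b) and (c) below contain Lemmas 3, 4 and 5 of Zheng and Peeta (2014), respectively.

**Theorem 1.** *Let the arc costs be nonnegative, let $\lambda>0$, and suppose that no node of $\mathcal B_f$ is eligible. Then:*

*(a) the flow is ε-optimal in $\mathcal B$, with $\varepsilon=\lambda+\delta/2$;*

*(b) $\varepsilon\le n\lambda$;*

*(c) $d_k\le D_k\le d_k+\theta$ for all $k$, $A_4\subseteq A_3$, and $\mathcal K\cup A_3\cup A_4$ is a bush.*

**Proof.** Set $w_k=u_k$ for $k\notin\mathcal B_f$, so that $0\le u_k-w_k\le\delta$ at every node. Take

$$\gamma=\frac{u+w}{2}.$$

Then $w\le\gamma\le u$, and $\gamma$ is within $\delta/2$ of both labels.

(a) By (2) and (3),

$$\gamma_j\le u_j\le u_i+c_{ij}+\lambda\le\gamma_i+c_{ij}+\varepsilon\qquad\text{on }\mathcal B,$$

$$\gamma_j\ge w_j\ge w_i+c_{ij}-\lambda\ge\gamma_i+c_{ij}-\varepsilon\qquad\text{on }\mathcal B_f .$$

These are the two inequalities of Definition 2.

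(b) A path $P$ attaining $w_k$ is also a candidate for $u_k$. Hence $u_k-w_k\le2\lambda|P|\le2(n-1)\lambda$, and $\varepsilon\le n\lambda$.

(c) On $\mathcal T_1$, equality in (2) gives $\gamma_j\ge u_j-\delta/2\ge\gamma_i+c_{ij}-\varepsilon$. Thus $c^\gamma_{ij}\le\varepsilon$ throughout $\mathcal K$, while $c^\gamma_{ij}\ge-\varepsilon$ throughout $\mathcal B$. Since $\gamma_r=0$, Eq. (1) yields

$$\gamma_k-(n-1)\varepsilon\le d_k\le D_k\le\gamma_k+(n-1)\varepsilon ,$$

so $D_k\le d_k+\theta$. Every $(i,j)\in A_4$ lies in $A_1$ and satisfies

$$D_i+c_{ij}\le d_i+\theta+c_{ij}<d_j\le D_j ,$$

so it lies in $A_3$. Finally, because costs are nonnegative, $D$ does not decrease along an arc of $\mathcal K$ and strictly increases along an arc of $A_2\supseteq A_3$. A directed cycle in $\mathcal K\cup A_3$ would therefore lie in $\mathcal K$, which is acyclic. □

The proof of (c) is unchanged if $d$ is computed after pruning, or if $\theta$ is replaced by a larger number such as $2n(n-1)\lambda$.

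The cycle bound from which the original proof starts (its Lemma 2 and Corollary 1) now follows by summation. The residual network of $\mathcal B$ has each arc of $\mathcal B$ at cost $c_{ij}$ and the reverse of each active arc at cost $-c_{ij}$.

**Corollary 1.** *Under the hypotheses of Theorem 1, every directed cycle in the residual network of $\mathcal B$ has mean cost at least $-\lambda-\delta/2$. This includes every pair of alternative segments whose longer segment is active.*

**Proof.** By (a), each residual arc has reduced cost at least $-\varepsilon$, and the potentials cancel around a cycle. □

## 5. Convergence of ε-BA

Zheng and Peeta infer from the definition of $A_4$ that the bushes approach UE bushes, meaning bushes for which no arc has $c^d_{ij}<0$. Because the costs change between phases, this inference needs an argument, which is supplied here. Nothing in Section 4 depends on it.

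A superscript $t=0,1,\dots$ denotes a value at the end of phase $t$, whose parameter is $\lambda_t=2^{-t}\lambda_0$. Let $s^t_k$ be the shortest distance from $r$ to $k$ in the whole network $G$ under the costs $c^t$.

**Theorem 2.** *Let the cost functions be nonnegative, continuous and nondecreasing, and suppose that every scaling phase ends. Then, however flow is shifted within the phases, $D^t_k-s^t_k\to0$ for every origin and every node $k$. Consequently the negative parts of the reduced costs $c^d_{ij}$ tend to zero, and every limit point of the flows is a UE.*

The proof combines a summation device familiar from Bregman (1967) with the shortest path induction of Bellman (1958).

**Proof.** Put $\theta_t=2n(n-1)\lambda_t$, a summable sequence. By Theorem 1, at every origin,

$$c^t(P)\le D^t_k\le c^t(Q)+\theta_t \tag{4}$$

for all paths $P$ in $\mathcal K^t$ and $Q$ in $\mathcal B^t$ from $r$ to $k$.

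We first show that $c^t-c^{t-1}\to0$. Let $b$ be the total demand, so that all arc flows lie in $[0,b]$. At each origin, the flow of phase $t$ decomposes into paths of $\mathcal K^t$, and the flow of phase $t-1$ decomposes into paths of $\mathcal B^t$. Hence (4) gives $c^t\cdot X^t\le c^t\cdot X^{t-1}+b\theta_t$. With the Beckmann function $Z(X)=\sum_{a\in A}\int_0^{X_a}c_a(v)\,dv\ge0$, this can be rewritten as

$$\sum_{a\in A}\int_{X^t_a}^{X^{t-1}_a}\big(c_a(v)-c_a(X^t_a)\big)\,dv\;\le\; Z(X^{t-1})-Z(X^t)+b\theta_t .$$

Each integral is nonnegative by monotonicity. The right-hand sides have bounded partial sums, so each integral tends to zero. Any limit point $(y,z)$ of $(X^t_a,X^{t-1}_a)$ therefore satisfies $\int_y^z(c_a(v)-c_a(y))\,dv=0$. The integrand is continuous and of one sign, so $c_a(z)=c_a(y)$. By compactness, $c^t-c^{t-1}\to0$.

Next we show by induction on $|P|$ that every fixed path $P$ in $G$, from $r$ to a node $j$, satisfies

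$$D^t_j\le c^t(P)+o(1). \tag{5}$$

This is clear if $|P|=0$. Otherwise let $(i,j)$ be the last arc of $P$. The next bush $\mathcal B^{t+1}$ contains a path $Q_t$ from $r$ to $j$ with

$$c^t(Q_t)\le D^t_i+c^t_{ij}+2\theta_t .$$

Indeed, if $(i,j)\in A^t_4$, take a path to $i$ in $\mathcal K^t$ and append $(i,j)$. If not, take a path to $j$ in $\mathcal K^t$, whose cost is at most $d^t_j+\theta_t\le d^t_i+c^t_{ij}+2\theta_t$. Now (4), the induction hypothesis, and $c^{t+1}-c^t\to0$ give

$$D^{t+1}_j\le c^{t+1}(Q_t)+\theta_{t+1}\le D^t_i+c^t_{ij}+o(1)\le c^{t+1}(P)+o(1),$$

which proves (5).

There are finitely many paths, so $s^t_k\le d^t_k\le D^t_k\le s^t_k+o(1)$. Reduced costs with respect to $s^t$ are nonnegative, so those with respect to $d^t$ are at least $-o(1)$. Finally, a path from $r$ to $k$ that is active at a limit point is active for all large $t$ in the corresponding subsequence. Its cost then lies between $s^t_k$ and $D^t_k$, and by continuity it is a shortest path in the limit. □

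The hypothesis that phases end concerns the rule for shifting flow. It is not proved in the original paper, and it can fail for a pure Newton step under these general costs. For example, send one unit over a bush of two disjoint two-arc routes, each with total cost $v+3v^2-2v^3$ at flow $v\in[0,1]$. If all flow is on one route and $\lambda<1/2$, the destination is eligible. The Newton step is $2/(1+1)=1$, so the flow alternates between the routes forever.

## 6. Concluding comments

For nonnegative costs, the guarantees of ε-BA at the end of a phase all come from the potential $(u+w)/2$. The absence of eligible nodes places it between the two labels, and each label supplies one of the two inequalities of ε-optimality. Summing these inequalities along paths shows that the longest and shortest labels differ by at most $2(n-1)\varepsilon$ after pruning.

This bound also explains the insertion rule. The longest path test already guarantees acyclicity, and cost scaling ensures that the test misses no arc with reduced cost below $-2(n-1)\varepsilon$. That property drives the convergence proof for continuous nondecreasing costs when all phases end. The running time of the algorithm, which Zheng and Peeta studied experimentally, is not addressed here.
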